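\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{system}{System}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bK}{\mathbf K}
\DeclareMathOperator{\osc}{osc}

\title{A short proof of asymptotic stability in stochastic filtering with unknown parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a mixing Markov chain, observed in additive noise, whose kernel depends on an unknown parameter. A theorem of Papavasiliou says that the filter obtained by putting a prior on the parameter merges, in total variation, with the filter that knows the true value. We give a short and self-contained proof. The adaptive filter itself obeys the recursion of the true filter, up to an error controlled by a posterior mean, so no theory of uniform continuity of filters in the parameter is needed. Large deviation principles, the Hilbert metric and derivatives of the filter are not used either. The original hypotheses on rate functions and on the moments of the observations can be dropped, and the prior only has to charge every neighborhood of the true value.
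\end{abstract}

\bigskip
{\bf Key words:} nonlinear filtering, adaptive estimation, asymptotic stability, posterior consistency.

\bigskip
{\bf AMS subject classifications:} 60G35, 93E11, 62F15.

\section{Introduction}

In stochastic filtering, a Markov chain $X$ is seen only through noisy observations $Y$, and one wants the conditional law of $X_n$ given $Y_1,\dots,Y_n$, the {\it optimal filter}. Computing it requires the transition kernel of $X$. When the kernel contains an unknown parameter, a common remedy is to give the parameter a prior and to filter it along with the signal. The question is then whether this {\it adaptive filter} eventually agrees with the one we would have computed had we known the parameter.

This is a question of stability with respect to the initial distribution. For mixing kernels, stability is classical (\cite{AZ}, \cite{DG}), but a chain with a constant component is not mixing. Papavasiliou \cite[Theorem 5.2]{P} gave conditions under which the adaptive filter is stable all the same. The proof first obtains the consistency of the posterior from large deviation principles for the observations. It then shows that the filter is continuous in the parameter, uniformly in time. This is the longest part: it rests on the Hilbert metric estimates of Le Gland and Oudjane \cite{LO}, on differentiating the filter step in the parameter, and on moment bounds for likelihood ratios. Finally, the filters are averaged against the posterior, and the stability theorem for mixing kernels is invoked.

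We know of no later proof of this theorem, although both of its halves have been studied further. Posterior consistency is proved in \cite{GR} and \cite{V} for finite state spaces. For general dominated models it is deduced in \cite{DOR} from the consistency of maximum likelihood estimators \cite{DMOV}. The passage from parameter estimates to filtering or smoothing distributions is treated in \cite{DGL} and \cite{MR} for finite state spaces, again by comparing the distributions that belong to two parameter values. Recent bounds for filters with misspecified kernels can be found in \cite{GACM}.

Our proof omits the uniform continuity of the filters altogether. We observe that the adaptive filter follows the recursion of the true filter, with a step error controlled by the posterior mean of the error in the kernel. Once the posterior has concentrated, the two recursions are therefore indistinguishable over the last $m$ steps, for any fixed $m$. What happened before those steps is forgotten by the true recursion. We also replace the large deviation principles by the inequality $e^z\le 1+z+z^2$, applied to a single block of observations.

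The individual tools are known, and we prove each in the form we need. Deducing consistency from exponential tests and a subexponential likelihood ratio is the method of Schwartz \cite{S} and Barron \cite{B}; a version of it is used in \cite{P}. Tests based on additive functionals of the observations appear in \cite{DMOV} and \cite{GR}, and our block estimate is a crude form of Hoeffding's inequality for Markov chains \cite{GO}. The forgetting estimate is the Doeblin--Dobrushin argument of \cite{DG}. Combining forgetting with approximation over a finite window is familiar from the study of robust and numerical filters (\cite{BK}, \cite{LO}, \cite{vH}). Our contribution is to apply that principle to the adaptive filter itself, and to reduce the theorem to these elementary estimates.

In section 2, we describe the model and check that our assumptions follow from those of \cite{P}. Section 3 proves the consistency of the posterior, and section 4 estimates the step errors. In section 5, we combine the two, and then weaken the condition on the prior. An appendix, which the proof does not use, explains our reading of the continuity hypothesis of \cite{P}.

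\section{Definitions and Assumptions}

Let $E$ be a Polish space and $\Theta$ a compact metric space. For each $\theta\in\Theta$, let $K_\theta$ be a Feller transition kernel on $E$ that is {\it mixing}: for some $\epsilon_\theta\in(0,1]$ and some finite measure $\lambda_\theta$,
\begin{equation}\label{mixing}
\epsilon_\theta\lambda_\theta\le K_\theta(x,\cdot)\le\epsilon_\theta^{-1}\lambda_\theta\qquad\text{for all }x\in E.
\end{equation}
No uniformity in $\theta$ is assumed. We work with the two systems of \cite{P}.

\begin{system}
The signal $X$ is a Markov chain with kernel $K_\theta$ and $X_0\sim\mu$. We observe $Y_n=h(X_n)+V_n$ for $n\ge1$. Here $h:E\to\R^d$ is bounded and continuous, and the noise variables $V_n$ are independent of $X$ and of each other, with the $N(0,\sigma^2I)$ density $g$.
\end{system}

\begin{system}
The parameter $\theta$ is first drawn from a prior $u$, and System 1 is then run with this value.
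\end{system}

We write $\PP_{\mu,\theta}$ and $\tilde\PP_{\mu,u}$ for the laws of the two systems, and $Q^n_{\mu,\theta}$ and $Q^n_{\mu,u}$ for the corresponding laws of $(Y_1,\dots,Y_n)$. The conditional laws of $X_n$ given $Y_1,\dots,Y_n$ are $\Psi^\theta_n(\mu)$ and $\Psi^u_n(\mu)$, and the conditional law of $\theta$ in System 2 is $Z_n$. Since $g>0$, Bayes' formula defines them for every observation sequence, and
\begin{equation}\label{mixture}
\Psi^u_n(\mu)=\int_\Theta\Psi^\theta_n(\mu)\,Z_n(d\theta).
\end{equation}
The invariant law of $K_\theta$ is $\mu_\theta$, and $\nu_\theta=(\mu_\theta\circ h^{-1})*g$ is the limiting law of $Y_n$. We use the norm $\|\pi\|_{tv}=\sup_{|f|\le1}|\pi(f)|$; continuous $f$ suffice in the supremum.

The data come from System 1 with a true parameter $\alpha$ and a true initial law $\mu'$. We abbreviate
\[
\PP=\PP_{\mu',\alpha},\qquad \EE=\EE_{\mu',\alpha},\qquad
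R_n=\frac{dQ^n_{\mu',\alpha}}{dQ^n_{\mu,u}}(Y_1,\dots,Y_n).
\]
Our assumptions are the following.
\begin{itemize}
\item[(A1)] If $\theta\ne\alpha$, then $\nu_\theta\ne\nu_\alpha$.
\item[(A2)] For each $f\in\mathcal C_b(E)$, the map $\theta\mapsto K_\theta f$ is continuous from $\Theta$ to $(\mathcal C_b(E),\|\cdot\|_\infty)$.
\item[(A3)] There is a continuous $\omega:\Theta\to[0,\infty)$ with $\omega(\alpha)=0$ such that $\|\pi K_\theta-\pi K_\alpha\|_{tv}\le\omega(\theta)$ for every $\theta$ and every probability measure $\pi\ll\lambda_\theta$.
\item[(A4)] For each $\delta>0$, $\PP(R_n>e^{\delta n})\to0$.
\end{itemize}

We now compare them with the six hypotheses of \cite[Theorem 5.2]{P}. There $\Theta$ is a ``compact Banach space'', which we take to mean a compact subset of a Banach space. With $\mathcal N_r$ the ball of radius $r$ about $\alpha$, the hypotheses are these.
\begin{itemize}
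\item[(P1)] For some $r_n\downarrow0$ and $1\le p(n)=o(n)$,
\[
\lim_{n\to\infty}\EE\Big[\Big(\frac1{u(\mathcal N_{r_n})}\sup_{\theta\in\mathcal N_{r_n}}\frac{dQ^n_{\mu',\alpha}}{dQ^n_{\mu,\theta}}\Big)^{1/p(n)}\Big]<\infty .
\]
\item[(P2)] For each $\theta$, the empirical measures of $Y$ satisfy a large deviation principle, with rate function $J_\theta$.
\item[(P3)] For each $\eta>0$, we have $\|\theta-\alpha\|<\eta$ whenever $\nu_\theta$ is close enough to $\nu_\alpha$ in the L\'evy--Prohorov metric.
\item[(P4)] Both $K_\theta$ and $J_\theta$ depend continuously on $\theta$.
\item[(P5)] On a neighborhood $\mathcal N$ of $\alpha$, the map $\theta\mapsto\pi K_\theta f$ has a derivative $\pi L_\theta f$ for all probability measures $\pi$ and $f\in\mathcal C_b(E)$. The function $\Lambda_\theta(z)=\sup_x\big|\frac{dL_\theta(x,\cdot)}{dK_\theta(x,\cdot)}(z)\big|$ is well defined, and
\[
M:=\sup_{n>0}\ \sup_{\theta,\theta'\in\mathcal N}\big(\EE_{\mu,\theta}K_{\theta'}\Lambda_{\theta'}(X_{n-1})^{n+1}\big)^{\frac1{n+1}}<\infty .
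\]
\item[(P6)] The law $\nu_\alpha$ has two finite moments.
\end{itemize}

Three points of reading should be recorded. First, $\mathcal N$ contains the segments joining its points to $\alpha$, as in the use of the mean value theorem in \cite[Lemma 4.6]{P}. Second, \cite{P} prints (P1) with the letters $\mu$ and $\mu'$ interchanged; corollary \ref{support} shows that the choice of initial laws in (P1) is immaterial. Third, \cite{P} does not name a topology in (P4). We take continuity of the kernel to mean (A2), that is, strong continuity of the Feller operators. This is weaker than continuity in operator norm, and for compact $E$ it is just the joint continuity of $K_\theta f(x)$. Continuity for each fixed $x$ alone would make the theorem false, as the appendix shows.

\begin{lemma}\label{translation}
Hypotheses (P3), (P1) and (P5) imply (A1), (A4) and (A3), respectively.
\end{lemma}

\begin{proof}
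The first implication is immediate. The quantity in parentheses in (P1) is at least $R_n$, so Markov's inequality gives $\PP(R_n>e^{\delta n})=O(e^{-\delta n/p(n)})$, which is (A4).

Assume (P5), and let $\theta,\theta'\in\mathcal N$. For $n\ge2$, the law of $X_{n-1}$ under $\PP_{\mu,\theta}$ dominates $\epsilon_\theta\lambda_\theta$. Hence
\[
\epsilon_\theta\int(K_{\theta'}\Lambda_{\theta'})^{n+1}\,d\lambda_\theta\le M^{n+1}.
\]
By Jensen's inequality, this holds whether the power in (P5) is taken before or after applying $K_{\theta'}$. Letting $n\to\infty$ gives $K_{\theta'}\Lambda_{\theta'}\le M$, $\lambda_\theta$-a.e. Thus $|\pi L_{\theta'}f|\le M$ for probability measures $\pi\ll\lambda_\theta$ and continuous $f$ with $|f|\le1$. The mean value theorem now yields $\|\pi K_\theta-\pi K_\alpha\|_{tv}\le M\|\theta-\alpha\|$. If $\mathcal N_r\subset\mathcal N$, then (A3) holds with $\omega(\theta)=\max(M,2/r)\|\theta-\alpha\|$.
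\end{proof}

We shall use one standard consequence of mixing. Write $\osc f=\sup f-\inf f$. If $f$ and $v$ are bounded and measurable and $\inf v>0$, then
\begin{equation}\label{doeblin}
\osc\frac{K_\theta f}{K_\theta v}\le(1-\epsilon_\theta^2)\osc\frac fv .
\end{equation}
Indeed, $K_\theta f(x)/K_\theta v(x)$ is the integral of $f/v$ against the probability measure $v(z)K_\theta(x,dz)/K_\theta v(x)$. By (\ref{mixing}), all these measures dominate the same measure $\epsilon_\theta^2v(z)\lambda_\theta(dz)/\lambda_\theta(v)$, which has mass $\epsilon_\theta^2$. The case $v=1$ of (\ref{doeblin}) shows that $K^n_\theta f\to\mu_\theta(f)$ uniformly on $E$.

\section{Consistency of the posterior distribution}

In this section, we show that the posterior concentrates at $\alpha$. The sign of a single sum will distinguish $\alpha$ from a whole neighborhood of any other parameter value.

\begin{lemma}\label{consistency}
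Assume (A1), (A2) and (A4). Then $\EE Z_n(C)\to0$ for every closed set $C\subset\Theta$ not containing $\alpha$.
\end{lemma}

\begin{proof}
By compactness, it is enough to find, for each $\beta\ne\alpha$, an open neighborhood $U$ of $\beta$ with $\EE Z_n(U)\to0$. By (A1), there is a continuous $f:\R^d\to[-1,1]$ with $\nu_\beta(f)<0<\nu_\alpha(f)$. Put
\[
S_n=\sum_{k=1}^nf(Y_k),\qquad \varphi(x)=\int f(h(x)+y)g(y)\,dy .
\]
Then $\varphi\in\mathcal C_b(E)$ and $\mu_\theta(\varphi)=\nu_\theta(f)$. For the chain started at $x$, we have $\EE_{x,\theta}S_m=\sum_{k=1}^mK^k_\theta\varphi(x)$. By the uniform convergence just noted, we can fix $m$ such that $\EE_{x,\alpha}S_m\ge2$ and $\EE_{x,\beta}S_m\le-3$ for all $x$. By (A2) and the Feller property,
\[
\|K^k_\theta\varphi-K^k_\beta\varphi\|_\infty\le\sum_{j=0}^{k-1}\|(K_\theta-K_\beta)K^j_\beta\varphi\|_\infty\to0\qquad\text{as }\theta\to\beta .
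\]
So $\EE_{x,\theta}S_m\le-2$ for all $x$ and all $\theta$ in an open neighborhood $U$ of $\beta$.

Let $t=m^{-2}$. Since $|S_m|\le m$ and $e^z\le1+z+z^2$ for $|z|\le1$, both $\EE_{x,\alpha}e^{-tS_m}$ and $\EE_{x,\theta}e^{tS_m}$, for $\theta\in U$, are at most $1-2t+t^2m^2=1-t$. Apply the Markov property at times $m,2m,\dots$, and bound the factor from the last incomplete block by $e$. With $a_n=e(1-t)^{\lfloor n/m\rfloor}$, this gives
\[
\PP(S_n<0)\le\EE e^{-tS_n}\le a_n,\qquad
\PP_{\mu,\theta}(S_n\ge0)\le\EE_{\mu,\theta}e^{tS_n}\le a_n\quad(\theta\in U).
\]
Fix $0<\delta<t/m$, and let $G_n=\{S_n\ge0,\ R_n\le e^{\delta n}\}$. By the first bound and (A4), $\PP(G_n)\to1$. By the second,
\[
\EE[Z_n(U)\mathbf 1_{G_n}]=\tilde\EE_{\mu,u}[R_nZ_n(U)\mathbf 1_{G_n}]
\le e^{\delta n}\,\tilde\PP_{\mu,u}(\theta\in U,\ S_n\ge0)\le e^{\delta n}a_n,
\]
which tends to zero.
\end{proof}

\section{Step errors of the adaptive filter}

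We now compare the adaptive filter with the true recursion. Let $g_n(x)=g(Y_n-h(x))$. For a probability measure $\pi$ on $E$, set
\[
(g_n\cdot\pi)(dx)=\frac{g_n(x)\pi(dx)}{\pi(g_n)},\qquad \bK_n(\pi)=g_n\cdot(\pi K_\alpha).
\]
Write $\bK_{k,n}=\bK_n\circ\dots\circ\bK_{k+1}$, with $\bK_{k,k}$ the identity. The true filter satisfies $\Psi^\alpha_n(\mu')=\bK_{k,n}(\Psi^\alpha_k(\mu'))$. We first recall why this recursion forgets its starting point.

\begin{lemma}\label{forgetting}
For every observation sequence and all probability measures $\pi,\pi'$,
\[
\|\bK_{k,k+m}(\pi)-\bK_{k,k+m}(\pi')\|_{tv}\le2(1-\epsilon_\alpha^2)^m .
\]
\end{lemma}

\begin{proof}
Let $Tf=K_\alpha(g_{k+1}K_\alpha(g_{k+2}\cdots K_\alpha(g_{k+m}f)))$. For every $\pi$, the number $\bK_{k,k+m}(\pi)(f)=\pi(Tf)/\pi(T1)$ lies between the infimum and the supremum of $Tf/T1$. Multiplying a numerator and a denominator by $g_j$ does not change their ratio. So $m$ applications of (\ref{doeblin}) give $\osc(Tf/T1)\le(1-\epsilon_\alpha^2)^m\osc f$.
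\end{proof}

The next lemma takes the place of the uniform continuity results of \cite{P}.

\begin{lemma}\label{window}
Assume (A3). There is a constant $w$, depending only on $h$ and $g$, such that for every prior $u$ and every $m\ge1$,
\[
\limsup_{n\to\infty}\EE\|\Psi^u_n(\mu)-\Psi^\alpha_n(\mu')\|_{tv}\le2(1-\epsilon_\alpha^2)^m+mw^m\limsup_{n\to\infty}\EE Z_n(\omega).
\]
\end{lemma}

\begin{proof}
In System 2, the law of $X_n$ given $Y_1,\dots,Y_{n-1}$ is
\[
\xi_n=\int_\Theta\Psi^\theta_{n-1}(\mu)K_\theta\,Z_{n-1}(d\theta),
\]
and $\Psi^u_n(\mu)=g_n\cdot\xi_n$ by Bayes' formula. By (\ref{mixture}), replacing $K_\theta$ with $K_\alpha$ in this integral gives $\Psi^u_{n-1}(\mu)K_\alpha$. For $n\ge2$ we have $\Psi^\theta_{n-1}(\mu)\ll\lambda_\theta$, so by (A3) the replacement costs at most $Z_{n-1}(\omega)$. Hence, for any probability measure $\pi$,
\begin{equation}\label{prediction}
\|\xi_n-\pi K_\alpha\|_{tv}\le\|\Psi^u_{n-1}(\mu)-\pi\|_{tv}+Z_{n-1}(\omega).
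\end{equation}

Let $D$ be the diameter of $h(E)$. Since $g_n(x)=g(V_n+h(X_n)-h(x))$,
\[
2\,\frac{\sup g_n}{\inf g_n}\le W_n:=2\exp\frac{D|V_n|+D^2}{\sigma^2}.
\]
Under $\PP$, the variable $W_n$ is independent of $Y_1,\dots,Y_{n-1}$, and its mean $w\ge2$ is finite and does not depend on $n$. The identity
\[
g_n\cdot\pi-g_n\cdot\pi'=\frac{g_n}{\pi(g_n)}(\pi-\pi')+\frac{\pi'(g_n)-\pi(g_n)}{\pi(g_n)}\,(g_n\cdot\pi')
\]
shows that
\begin{equation}\label{update}
\|g_n\cdot\pi-g_n\cdot\pi'\|_{tv}\le W_n\|\pi-\pi'\|_{tv}.
\end{equation}

Fix $k\ge1$, start the true recursion at time $k$ from $\Psi^u_k(\mu)$, and put
\[
d_j=\EE\|\Psi^u_{k+j}(\mu)-\bK_{k,k+j}(\Psi^u_k(\mu))\|_{tv}.
\]
Then $d_0=0$, while (\ref{prediction}), (\ref{update}) and independence give $d_{j+1}\le w\,(d_j+\EE Z_{k+j}(\omega))$. Therefore $d_m\le mw^m\sup_{n\ge k}\EE Z_n(\omega)$. By lemma \ref{forgetting},
\[
\EE\|\Psi^u_{k+m}(\mu)-\Psi^\alpha_{k+m}(\mu')\|_{tv}\le d_m+2(1-\epsilon_\alpha^2)^m,
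\]
and it remains to let $k\to\infty$.
\end{proof}

\section{Asymptotic stability of the adaptive filter}

We can now prove the main result. By lemma \ref{translation}, it contains \cite[Theorem 5.2]{P}; hypotheses (P2) and (P6) and the continuity of $J_\theta$ are not needed.

\begin{theorem}\label{main}
Suppose that $\Theta$ is compact, that each $K_\theta$ is Feller and mixing, and that (A1)--(A4) hold. Then
\begin{equation}\label{stability}
\lim_{n\to\infty}\EE_{\mu',\alpha}\|\Psi^u_n(\mu)-\Psi^\alpha_n(\mu')\|_{tv}=0 .
\end{equation}
\end{theorem}

\begin{proof}
The function $\omega$ is bounded, and lemma \ref{consistency} applies to $\{\omega\ge\eta\}$ for each $\eta>0$. Hence $\EE Z_n(\omega)\to0$. Now let $m\to\infty$ in lemma \ref{window}.
\end{proof}

A second use of lemma \ref{window} reduces the condition on the prior to a support condition.

\begin{corollary}\label{support}
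Assume (A1)--(A3), and suppose that $u$ charges every neighborhood of $\alpha$. Then (\ref{stability}) holds for all $\mu$ and $\mu'$. This condition on $u$ is satisfied whenever (P1) holds for some pair of initial laws.
\end{corollary}

\begin{proof}
The last assertion holds because (P1) forces $u(\mathcal N_{r_n})>0$ for large $n$. For the first, we verify (A4). Fix $\eta>0$ and $B=\{\omega<\eta\}$. Let $\xi_j$ be as in the proof of lemma \ref{window}, but for the prior $u_B=u(\cdot\,|B)$, and let $\xi'_j=\Psi^\alpha_{j-1}(\mu')K_\alpha$. We have $Q^n_{\mu,u}\ge u(B)Q^n_{\mu,u_B}$. Writing each likelihood as a product of conditional densities, and using $z\le e^{z-1}$, we get
\[
R_n\le\frac1{u(B)}\prod_{j=1}^n\frac{\xi'_j(g_j)}{\xi_j(g_j)}
\le\frac1{u(B)}\exp\sum_{j=1}^nW_j\|\xi_j-\xi'_j\|_{tv}.
\]
The posteriors of $u_B$ are carried by $B$. So (\ref{prediction}) and lemma \ref{window}, applied to $u_B$, give
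\[
\limsup_{n\to\infty}\frac1n\EE\log^+R_n\le w\big(2(1-\epsilon_\alpha^2)^m+mw^m\eta+\eta\big).
\]
Letting $\eta\to0$ and then $m\to\infty$ shows that the left side is zero. Now (A4) follows from Markov's inequality.
\end{proof}

\appendix
\section{Continuity of the kernel}

We show that (\ref{stability}) can fail under (P1)--(P6) if continuity of the kernel only means that $\theta\mapsto K_\theta(x,\cdot)$ is continuous for each fixed $x$, even in total variation. In the example, a sequence of wrong parameters imitates the true one for longer and longer times.

\medskip\noindent{\bf The model.}
Let $\Theta=[\frac14,\frac34]$ and $\alpha=\frac12$. For $k\ge1$, choose continuous functions $b_k:\Theta\to[0,1]$ with disjoint supports in $(\frac23,\frac34)$, and points $\theta_k$ with $b_k(\theta_k)=1$. The prior $u$ spreads mass $\frac12$ uniformly on $[\frac14,\frac23]$ and gives mass $2^{-k-1}$ to $\theta_k$. Integers $1\le n_1<n_2<\cdots$ will be chosen below; put $\gamma_k=8^{-k}/n_k$.

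The space $E$ is the discrete disjoint union of $E_0=\{0,1\}$ and sets $E_k$, $k\ge1$, where $E_k$ is a copy of the nonempty binary words of length at most $n_k+1$. The function $h$ reads the first letter. Let $\rho_\theta$ be the Bernoulli$(\theta)$ law on $E_0$. To sample the law $\rho_{k,\theta}$, choose $E_0$ or $E_k$ with equal probabilities, then an admissible length uniformly, and then independent Bernoulli$(\theta)$ letters. From the state $x$, the kernel $K_\theta$ acts as follows:
\begin{itemize}
\item with probability $b_k(\theta)\gamma_k$, it draws from $\rho_{k,\theta}$ (a {\it reset});
\item if $x\in E_k$ has at least two letters, it deletes the first with probability $b_k(\theta)(1-\gamma_k)$;
\item with the remaining probability, it draws from $\rho_\theta$.
\end{itemize}

\noindent{\bf The hypotheses.}
Since $\sum\gamma_k<\infty$, the map $\theta\mapsto K_\theta(x,\cdot)$ is continuous in total variation for each $x$. If all $b_k(\theta)$ vanish, then $K_\theta(x,\cdot)=\rho_\theta$. If $b_k(\theta)>0$, every $K_\theta(x,\cdot)$ lives on the finite set $E_0\cup E_k$ and dominates $b_k(\theta)\gamma_k\rho_{k,\theta}$, which charges each point of that set. So each $K_\theta$ is mixing, and $\epsilon_{\theta_k}$ can be taken to depend only on $k$ and $n_k$.

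If $X_0\sim\rho_\theta$, the letters $h(X_n)$ are independent Bernoulli$(\theta)$, because the choice of moves ignores the values of the letters and no letter is read twice. Hence $\nu_\theta=\rho_\theta*g$, and by (\ref{mixing}), for every $\mu$,
\begin{equation}\label{iid}
\epsilon_\theta^2\,\nu_\theta^{\otimes n}\le Q^n_{\mu,\theta}\le\epsilon_\theta^{-2}\,\nu_\theta^{\otimes n}.
\end{equation}
Sanov's theorem says that the empirical measures of an independent sample from $\nu_\theta$ satisfy the large deviation principle whose rate is the relative entropy $H(\cdot\,|\nu_\theta)$. By (\ref{iid}), (P2) holds with this $J_\theta$. It is continuous in $\theta$, since $\|\log(d\nu_\theta/d\nu_\beta)\|_\infty\le4|\theta-\beta|$. Conditions (P3) and (P6) are clear. Near $\alpha$ we have $K_\theta(x,\cdot)=\rho_\theta$, so (P5) holds with $\Lambda_\theta\le4$. Finally, (P1) holds for all initial laws with $r_n=1/n$ and $p(n)=\sqrt n$, because the quantity in parentheses lies between $1$ and a constant times $n$.

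\medskip\noindent{\bf Failure of stability.}
Let $\mu$ spread mass $2^{-k}$ uniformly over the longest words of $E_k$, for each $k\ge1$, and take $n=n_k$. In System 2, the event that $\theta=\theta_k$, $X_0\in E_k$ and no reset occurs up to time $n$ has probability at least $4^{-k-1}$. Given this event, $(Y_1,\dots,Y_n)$ has its true law. Thus $R_n\le4^{k+1}$.

Let $A_n=\{|\frac1n\sum_{i\le n}Y_i-\frac12|\le n^{-1/4}\}$ and $s_n(\theta)=\nu_\theta^{\otimes n}(A_n)$. By Chebyshev's inequality and dominated convergence, $\PP(A_n)\to1$ and $u(s_n)\to0$. Suppose that $\theta=\theta_j$ with $j\ge k$. A reset by time $n$ has probability at most $8^{-k}$. Without one, the chain either is still in $E_j$ at time $n$, or has made only independent draws from $\rho_\theta$. For $j<k$ we use (\ref{iid}), and for $\theta\le\frac23$ the observations are independent. Altogether,
\[
\tilde\PP_{\mu,u}(X_n\in E_0,\ A_n)\le8^{-k}+C_k\,u(s_n),\qquad C_k=1+\sum_{j<k}\epsilon_{\theta_j}^{-2}.
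\]
The constant $C_k$ depends only on $n_1,\dots,n_{k-1}$, so we can choose $n_k$ with $C_k\,u(s_{n_k})\le8^{-k}$. Then
\[
\EE\,\Psi^u_{n_k}(\mu)(E_0)\le\PP(A_{n_k}^c)+2\cdot4^{k+1}8^{-k}\to0,
\]
whereas $\Psi^\alpha_n(\mu')(E_0)=1$ for all $n\ge1$. Hence (\ref{stability}) fails.

\end{document}
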